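# Stochastic Stability of Perturbed Learning Automata with Zero Utilities: Two Agents versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all utilities are positive, the invariant measure of perturbed learning automata converges, as trembles vanish, to a distribution on pure strategy profiles. We ask what remains of this theorem when utilities may be zero, as in the classical reward-inaction setting. If at most two agents have zero utilities, and so in every two-player game, the invariant measure still concentrates on pure profiles, at an essentially optimal rate. With three such agents, both purity and convergence can fail. In a $2\times2\times2$ game with utilities in $\{0,1\}$, every limit point is atomless when the step size is below $1/2$, and this threshold is sharp. In a second three-player game the invariant measure has no limit. It alternates between two strict Nash equilibria, following the iterated logarithm of the inverse trembling probability.

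## 1 Introduction

A learning automaton reinforces the action it has just played in proportion to the utility received. In the perturbed version [1], each agent also plays a random action with a small probability $\lambda$. Chasparis [2] showed that, with a constant step size, the invariant measure converges as $\lambda\to0$ to a distribution on pure profiles, determined by a finite Markov chain. His only assumption on the game is the *Positive-Utility Property*.

This assumption excludes the original environment of the theory, in which an automaton is either rewarded or left unchanged [5]. Adding a constant to the utilities restores positivity, but changes the dynamics. An agent who receives zero does not forget, so she can carry a mixed strategy from one tremble to the next.

We determine how many agents can have this ability before the theorem breaks down. *Two such agents cannot sustain mixed strategies. Three can, and three can also prevent the limit from existing.*

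Section 2 describes the dynamics and earlier work. Section 3 states the three theorems, Section 4 proves them, and Section 5 concludes.

**Notation:**

- Distances are in the $\ell^1$ norm, and $\mathcal N_\delta(\cdot)$ is the $\delta$-neighborhood of a point or set.
- $e_a$ is the unit vector of action $a$, and $\delta_x$ is the point mass at $x$.
- $L\doteq\log(1/\lambda)$, and $\log^*t$ is the number of logarithms needed to bring $t$ below $1$.
- $c$ and $C$ are positive constants, independent of $\lambda$, that may change from line to line.

## 2 Reinforcement Learning

### 2.1 Terminology

Agents $i=1,\dots,n$ have finite action sets $\mathcal A_i$ and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. Agent $i$ is *paid* at $\alpha$, for the action $\alpha_i$, if $u_i(\alpha)>0$. Throughout, we assume the following.

**Property 1 (Nonnegative-Utility Property).** All utilities are nonnegative, and every agent is paid at some profile.

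### 2.2 Reinforcement-learning algorithm

Agent $i$ holds a probability vector $x_i(t)$ on $\mathcal A_i$, her *strategy*. Each step has two parts.

1. (**action update**) Independently of the others, she *trembles* with probability $\lambda$ and picks $\alpha_i$ uniformly. Otherwise she *draws* $\alpha_i$ from $x_i(t)$.
2. (**strategy update**) She sets
$$x_i(t+1)=x_i(t)+\epsilon\,u_i(\alpha)\,[e_{\alpha_i}-x_i(t)].\tag{1}$$

The step size $\epsilon>0$ is fixed, with $\epsilon u_i(\alpha)<1$. Choose $\theta>0$ so that all nonzero values $\epsilon u_i(\alpha)$ lie in $[\theta,1-\theta]$, and put $q\doteq1-\theta$. A payment leaves weight at least $\theta$ on the action played. It multiplies the agent's other weights by a factor in $[\theta,q]$.

### 2.3 Related work

**Learning automata.** The closest result is Theorem 1 of [2]. Its journal version [3] studies the resulting finite chain, and [4] extends the approach to aspiration levels and noisy measurements. All three assume positive utilities. The reduction to a finite chain comes from aspiration learning [7, 8]. Zero rewards are standard in [5, 6], whose analyses of reward-inaction in games do not involve trembles.

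**Existence of the limit.** For regular perturbations of finite Markov chains, the stationary distribution always converges [9]. Betz and Le Roux [10] give finite chains without stable states by building oscillations into the transition probabilities. In our example these probabilities are cubic polynomials in $\lambda$. Limits are also known to fail for Gibbs states at zero temperature [11] and for values of repeated games with hidden states [12].

**Methods.** Our oscillating example is in the spirit of heteroclinic cycles with growing sojourn times [13]. Our proof of atomlessness uses algebraic conjugates of a contraction ratio, an idea familiar from Bernoulli convolutions [14].

### 2.4 Objective

Under Property 1, we ask whether the invariant measure concentrates on pure profiles as $\lambda\to0$, and whether it converges. We place no other restriction on the utilities.

## 3 Convergence Analysis

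### 3.1 Terminology and notation

The strategy profile $x(t)$ is a Markov chain. We use the following result of [15]. Suppose finitely many Lipschitz maps of a compact metric space are chosen with Lipschitz probabilities bounded away from zero. If they contract distances on average, by a uniform factor less than one, then there is a unique invariant probability measure.

The map (1) multiplies distances in coordinate $i$ by $1-\epsilon u_i(\alpha)$. By Property 1, the chain therefore has a unique invariant probability measure $\mu_\lambda$ for each $\lambda>0$.

This measure is carried by the closed invariant set $\mathcal X$ of profiles that give no weight to actions that are never paid. We take $\mathcal X$ as the state space. Its vertices form the set $\mathcal S$ of *pure strategy states*, which we identify with action profiles.

Start at $s\in\mathcal S$, let one uniformly chosen agent tremble, and allow no further trembles. As in [2], let $\hat P_{ss'}$ be the probability that the process converges to $s'$. Proposition 2 below shows that $\hat P$ is a stochastic matrix.

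### 3.2 Stochastic stability

**Theorem 1 (Two agents).** *Suppose that at most two agents have a zero among their utilities. Then, as $\lambda\to0$:*

*(a) $\mu_\lambda(\mathcal N_\lambda(\mathcal S))\ge1-\lambda^{1-o(1)}$;*

*(b) every weak limit point of $\mu_\lambda$ equals $\sum_{s\in\mathcal S}\pi_s\delta_s$ with $\pi=\pi\hat P$. In particular, $\mu_\lambda$ converges if $\hat P$ has a single recurrent class.*

*Gated matching pennies* is the three-player game with $\mathcal A_i=\{0,1\}$ and
$$u_1=\mathbb I\{\alpha_1\ne\alpha_2,\ \alpha_3=1\},\qquad u_2=\mathbb I\{\alpha_1=\alpha_2\},\qquad u_3=\mathbb I\{\alpha_3=0\}.$$
Let $\nu_\lambda$ be the law, under $\mu_\lambda$, of the weight that agent 1 gives to action $1$.

**Theorem 2 (Mixed limits).** *In gated matching pennies:*

*(a) if $0<\epsilon<1/2$, every weak limit point of $\nu_\lambda$, and hence of $\mu_\lambda$, is atomless;*

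*(b) if $1/2\le\epsilon<1$, then $\nu_\lambda$ converges weakly to $\frac12(\delta_0+\delta_1)$.*

A *relay game* of size $M$ has action sets
$$\mathcal A_1=\{o,a_0,a_2\},\qquad\mathcal A_2=\{o,a_1,a_3,r,g_1,\dots,g_M\},\qquad\mathcal A_3=\{o,r,+,-\}.$$
Indices of $a$ and $s$ are read modulo 4. Agents are paid in exactly the following cases.

1. If agent 3 plays $o$ and one of agents 1, 2 plays $a_k$, the other is paid for $a_{k+1}$ and for $o$.
2. Agent 1 is paid at each profile $(a_0,g_j,o)$.
3. All agents are paid at $s_1\doteq(a_2,a_1,+)$ and at $s_3\doteq(a_0,a_3,-)$.
4. Agents 2 and 3 are paid whenever both play $r$. Also, agent 1 is paid at $(o,r,r)$, agent 2 at $(o,o,r)$, and agent 3 at $s_0\doteq(o,o,o)$.

Every unilateral deviation from $s_1$ or $s_3$ earns zero, so both are strict Nash equilibria.

**Theorem 3 (No limit).** *For every $\theta\in(0,1/2]$ and $\delta>0$, there are $M$ and a sequence $\lambda_K\to0$ with $\log^*(1/\lambda_K)=K+O(1)$ such that the following holds. In every relay game of size $M$ whose nonzero values $\epsilon u_i(\alpha)$ lie in $[\theta,1-\theta]$,*
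$$\mu_{\lambda_K}\big(\mathcal N_{\lambda_K}(s_{K\bmod4})\big)\ge1-\delta\qquad\text{for all large odd }K.$$
*In particular, if $\delta<1/2$, then $\mu_\lambda$ has no weak limit.*

### 3.3 Discussion

If at most one agent has zero utilities, then $\hat P$ is irreducible. Indeed, the others can move to any profile, and she can then adopt any action that is ever paid. Thus Theorem 1 contains the theorem of [2], with a rate. The exponent 1 cannot be improved, since in a positive-utility game a tremble to a new action moves the state a fixed distance from $\mathcal S$.

The threshold in Theorem 2 comes from a balance of two effects. Near a pure strategy, agent 1 takes each further step toward it with probability about $1/2$. Each such step multiplies her waiting time by $1/(1-\epsilon)$.

In a relay game, an unpaid agent stores a small weight $\xi$. After a tremble of her opponent she needs about $1/\xi$ steps to react, during which the opponent's own small weight falls to about $e^{-c/\xi}$. They then exchange roles. After about $\log^*(1/\lambda)$ exchanges the stored weight is negligible compared with $\lambda$, and agent 3 records where on the cycle this happened.

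This mechanism depends only on the positions of the zeros. It therefore occurs with $\{0,1\}$ utilities at every step size in $(0,1)$, and also when one equilibrium Pareto-dominates the other.

## 4 Technical Derivation

### 4.1 Unperturbed process

An agent is *settled* at $a$ if her weight on $a$ is at least $1-\lambda^{10}$. She is settled once her last $CL$ payments have all been for $a$. To *round* her strategy is to replace it by $e_a$.

**Proposition 1 (Rounding).** *Suppose that during the first $\lambda^{-3}$ steps the state is modified, in an adapted way, by a total amount $O(\lambda^7)$. The modified and original processes can be coupled so that, with probability $1-O(\lambda^4)$, they have the same trembles and actions and stay within $O(\lambda^7)$ of each other during these steps.*

*Proof.* The maps (1) are nonexpansive, so the distance is $O(\lambda^7)$ while the actions agree. Optimally coupled draws differ with probability at most this distance. ∎

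In particular, over this horizon we may round settled agents whenever we wish.

**Proposition 2 (Lock-in).** *(a) Suppose an agent has weight at least $p>0$ on $a$ and is paid each time she plays it. The product of her probabilities of drawing $a$ at successive steps is at least $\prod_{k\ge0}(1-(1-p)q^k)>0$.*

*(b) Let $\lambda=0$, and let $J$ be the set of agents whose initial strategy is not pure. Suppose that each profile of positive probability pays all of $J$ or none of $J$, and that some profile paying $J$ has probability at least $p$. Then a single profile paying $J$ is repeated forever from a time $\tau$ with $\mathbb P[\tau>t]\le Ce^{-ct}$. The constants depend only on $n,\theta,p$.*

*Proof.* Part (a) follows from (1).

For (b), note that supports cannot grow. The last profile that paid $J$ has probability at least $\theta^n$, so waiting times for payments have geometric tails. At a payment, begin a trial that lasts while the same profile is repeated. By (a), it lasts forever with probability at least $c$. It has finite length greater than $k$ with probability $O(q^k)$. Thus $\tau$ is bounded by a sum of a geometric number of terms with uniformly exponential tails. ∎

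A single tremble at a pure state either changes nothing or leads to the situation of (b). Hence $\hat P$ is stochastic. An agent can switch to a new action under $\hat P$ exactly when that action is paid against the others' current actions.

**Proposition 3 (Reduction to $\hat P$).** *Let $\lambda^{-1}\le T\le\lambda^{-3/2}$, and start within $O(\lambda^7)$ of $s\in\mathcal S$. The process can be coupled with the chain $\hat P$, started at $s$ and making one transition per tremble, as follows. Outside an event of probability $O(T\lambda^2L^2)$, the two are within $O(\lambda^7)$ up to time $T$, except during the $L^2$ steps after each tremble.*

*Proof.* The expected number of pairs of trembles at most $L^2$ steps apart, simultaneous ones included, is $O(T\lambda^2L^2)$. By Proposition 2, all agents are settled $L^2$ steps after an isolated tremble at a pure state, except with probability $Ce^{-cL^2}$. Round at these times and at time $0$. ∎

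### 4.2 Return to the pure strategy states

With zero utilities, the unperturbed process need not approach $\mathcal S$. The next proposition is the substitute for that property.

**Proposition 4 (Return).** *Assume the hypothesis of Theorem 1, and let $\gamma>0$. For small $\lambda$ and from every state, with probability at least $\lambda^\gamma$ all agents are settled at some common time before $\lambda^{-1-\gamma}$.*

*Proof.* Adding a dummy agent if necessary, assume $n\ge2$. Let agents $3,\dots,n$, called the *background*, have positive utilities. Write $x,y$ for the strategies of agents 1 and 2.

For a background profile $w$, write $d\to_wa$ if $u_1(a,d,w)>0$, and $a\to_wd$ if $u_2(a,d,w)>0$. An arrow without a subscript means "for some $w$". A *sink* is an action with no outgoing arrow, so the opponent is never paid against it. Let $\rho_w$ be the sum of $x_ay_d$ over pairs joined by $\to_w$ in either direction.

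Call a sequence of values $\lambda\to0$ and initial states *bad* if it violates the assertion for some fixed $\gamma$. Call an event *cheap* if it has probability $\lambda^{o(1)}$ and is determined at a stopping time at most $\lambda^{-1-o(1)}$.

By the strong Markov property, a bad sequence yields another one, with $\gamma/2$, among the states in which a cheap event can end. It therefore suffices to settle all agents by finitely many cheap events. Subsequences of bad sequences are bad, so we may assume that every weight and ratio considered below converges in $[0,\infty]$. An action is *heavy* if its weight has a positive limit.

We use three devices.

- A bounded list of prescribed trembles occurs in order within $O(1/\lambda)$ steps, with no other trembles, with probability at least $c$.
- We can *hold* the background at a heavy profile, by requiring its agents to keep drawing that profile. By Proposition 2(a), this costs a constant factor whatever agents 1 and 2 do. With prescribed trembles we can also *move* it to any profile, one agent at a time.
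- Repeating a heavy profile $\lceil\sqrt L\rceil$ times is cheap. Repeating it $CL$ times is cheap if each unpaid agent's weight on her action tends to $1$.

All the following steps also hold with agents 1 and 2 exchanged.

**Step 1.** *Let the background be held at $w$, and let $b\in\mathcal A_1$ be heavy. Put*
$$\eta=\sum_{d:\,d\to_wb}y_d,\qquad\eta'=\sum_{d:\,b\to_wd}y_d.\tag{2}$$
*If $\lambda+\eta'=o(\eta)$ and $\rho_w=O(\eta)$, it is cheap to settle agent 1 at $b$.*

Call a step *good* if nobody trembles, agent 1 is paid for $b$, and agent 2 is unpaid. Call any other step *harmful* if it contains a tremble or pays agent 1 or 2. After $k$ good steps and no harmful one, a step is good with probability at least $c\eta$. It is harmful with probability at most $Cq^k\eta+o(\eta)$.

Hence $CL$ good steps come first with probability at least
$$\prod_{k<CL}\big(1+Cq^k+o(1)\big)^{-1}=\lambda^{o(1)}.$$
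Given this event, they take mean time $O(L/\eta)$.

**Step 2.** *Let the background be held at $w$, and let $a\in\mathcal A_1$ and $d\in\mathcal A_2$ be heavy, with $a\to_wd$. It is cheap to obtain one of two outcomes: (i) agent 2 is settled at $d$; (ii) agent 1 is settled and $y_d\to1$. If $x_a\to1$, we obtain (i).*

If $d\to_wa$ or $x_a\to1$, repeat $(a,d)$ for $CL$ steps. Otherwise repeat it $\lceil\sqrt L\rceil$ times, after which $x$ is unchanged and $y_d\to1$. If some heavy $b$ has $d\to_wb$, repeat $(b,d)$ for $CL$ steps to obtain (ii). If there is no such $b$, Step 1 applied to agent 2 gives (i).

**Step 3.** *If agent 2 is settled at an action $d$ that is not a sink, it is cheap to settle everyone.*

Choose $b,w$ with $d\to_wb$. While agent 2 draws $d$, move the background to $w$ and let agent 1 tremble to $b$. Then repeat $(b,d,w)$ for $CL$ steps.

**Step 4.** *Let $a\in\mathcal A_1$ be heavy, and let $f\in\mathcal A_2$ be a heavy sink. It is cheap to settle everyone in each of two cases:*

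*(A) $a$ is a sink, and $x_by_d=O(\lambda)$ for all joined pairs with $b\ne a$ and $d\ne f$;*

*(B) $a$ is not a sink, all arrows from $a$ end in sinks, and agent 2 is settled at $f$.*

In (A), forbid the joined pairs $(b,d)$ with $b\ne a$ and $d\ne f$. The two agents are then paid only for $a$ and $f$.

In (B), forbid the pairs with $b\ne a$ and $d$ not a sink. Agent 1 is then paid only for $a$. Agent 2 is paid only for sinks, so her weight on the remaining actions stays at most $\lambda^{10}$.

If agent $i$ has been paid $k_i$ times, the probability $h_t$ of a forbidden pair at the next step satisfies
$$h_t\le C\lambda(q^{k_1}+q^{k_2}+\lambda)\ \text{ in (A)},\qquad h_t\le C\lambda(q^{k_1}+\lambda)\ \text{ in (B)}.$$

Let $\mathbb Q$ be the law obtained by conditioning each step on avoiding forbidden pairs. Since the state lies in $\mathcal X$, we have $d\to_wa$ for some $d,w$. In any block of $\lceil1/\lambda\rceil$ steps, with probability at least $c$ the background moves to $w$ in the first half and stays there. The pair $(a,d)$ is allowed, and has probability at least $c\lambda$ at every step. Hence agent 1 is paid in each block with conditional $\mathbb Q$-probability at least $c$. In (A), the same holds for agent 2.

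Let $\sigma$ be the first time that agent 1, and in (A) also agent 2, is settled. It follows that
$$\mathbb E_{\mathbb Q}\,\sigma=O(L/\lambda),\qquad\mathbb E_{\mathbb Q}\sum_{t<\sigma}h_t=O(1).$$
The true probability of an allowed path is its $\mathbb Q$-probability times $\prod_t(1-h_t)$. By Markov's inequality, reaching $\sigma$ is cheap. In (A), finish by holding the background for $CL$ steps while $(a,f)$ is played. In (B), apply Step 3 to agent 1.

**Step 5.** *If agent 2 is settled, it is cheap to settle everyone.*

By Step 3, we may assume that she is settled at a sink $f$. Take a heavy $a\in\mathcal A_1$. If no arrow from $a$ ends outside the sinks, Step 4 applies.

Otherwise $a\to_wd$ for some $w$ and some $d$ that is not a sink. Move the background to $w$ while agent 2 draws $f$, which leaves $x$ unchanged. Let agent 2 tremble to $d$ while agent 1 draws $a$, and apply Step 2.

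In outcome (i), Step 3 finishes the proof. In outcome (ii), repeat the present step with the agents exchanged and with $d$ as the heavy action. Since now $y_d\to1$, outcome (ii) does not recur.

**Step 6.** *The general case.*

Hold the background at a heavy profile. Suppose first that $\rho_w=O(\lambda)$ for every $w$. If both agents have a heavy sink, Step 4(A) applies. Otherwise, say, a heavy $a\in\mathcal A_1$ has $a\to_wd$. With probability at least $c$, the background moves to $w$ and agent 2 then trembles to $d$ against $a$, with neither agent paid earlier. Steps 2 and 5 apply.

In the remaining case, move the background until it first reaches a profile $w$ with $\rho_w/\lambda\to\infty$. With probability at least $c$, neither agent is paid before the last tremble. At that tremble let both draw heavy actions. If either is paid, Steps 2 and 5 apply. We may thus assume that the background is held at $w$ and that $\rho_w/\lambda\to\infty$.

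Among the pairs joined by $\to_w$, let $(b,d)$ maximize $x_by_d$, and say $d\to_wb$. With probability at least $c$, it is played before any other such pair and before any tremble. If it pays both agents, Steps 2 and 5 apply.

Otherwise $b$ becomes heavy and $y$ is unchanged. The joined pairs not containing $b$ have total probability $O(y_d)$. In the notation (2), we now have $\eta/\lambda\to\infty$ and $\rho_w=O(\eta+\eta')$. If $\eta'=o(\eta)$, apply Steps 1 and 5. If not, with probability at least $c$ the next joined pair played is some $(b,d')$ with $b\to_wd'$, and no tremble precedes it. Steps 2 and 5 then apply. ∎

### 4.3 Proof of Theorem 1

Fix $\gamma<1/6$ and let $T=\lceil\lambda^{-1-3\gamma}\rceil$. By Proposition 4 and the Markov property, all agents are settled at some time before $T$, except with probability at most $\exp(-c\lambda^{-\gamma})$.

By Proposition 3, $x(T)$ is then within $O(\lambda^7)$ of $\mathcal S$, except with probability $O(\lambda^{1-3\gamma}L^2)$. This holds for every initial state, and hence under $\mu_\lambda$. Since $\gamma$ is arbitrary, (a) follows.

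Every limit point is therefore a distribution $\pi$ on $\mathcal S$. Apply Proposition 3 with $T=\lceil t/\lambda\rceil$, where $t\ge1$. The number of trembles is asymptotically Poisson with mean $nt$, so $\pi=\pi e^{nt(\hat P-I)}$. Differentiating in $t$ gives (b). ∎

### 4.4 Gated matching pennies

On $\mathcal X$, agent 3 plays $1$ with probability $\lambda/2$, independently at each step. Let $x,y$ now denote the weights of agents 1 and 2 on action $1$. Put $\kappa=1-\epsilon$ and $\tilde x=(1-\lambda)x+\lambda/2$, and define $\tilde y$ likewise. The state changes in four mutually exclusive ways.

| Event | Effect | Probability |
|---|---|---|
| up move | $x\mapsto\kappa x+\epsilon$ | $\frac\lambda2\tilde x(1-\tilde y)$ |
| down move | $x\mapsto\kappa x$ | $\frac\lambda2(1-\tilde x)\tilde y$ |
| pair $(1,1)$ | $y\mapsto\kappa y+\epsilon$ | $\tilde x\tilde y$ |
| pair $(0,0)$ | $y\mapsto\kappa y$ | $(1-\tilde x)(1-\tilde y)$ |

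The chain, and hence $\mu_\lambda$, is symmetric under $(x,y)\mapsto(1-x,1-y)$. The mean increment of $y$ is
$$\epsilon\Big[(1-\lambda)(2\tilde x-1)\,y(1-y)+\tfrac\lambda2(\tilde x-y)\Big].\tag{3}$$

**Proposition 5 (Near the boundary).** *Let $x\le1/4$, let $y$ be arbitrary, and let $\lambda$ be small.*

*(a) The mean time to the next move of $x$ is at most $C/(\lambda\tilde x)$. The mean time to the next up move is at most $C\lambda^{-2}$.*

*(b) The next move is down with probability at most $\frac12+C(\tilde x+\lambda/\tilde x)$.*

*Proof.* (a) Let $\sigma$ be either time, truncated at a constant. Before $\sigma$ we have $\tilde x\le1/3$, so (3) is at most $\frac{\epsilon\lambda}2(\frac13-y)$. Optional stopping gives
$$\tfrac23\,\mathbb E\sigma\le\mathbb E\sum_{t<\sigma}(1-y(t))+\frac2{\epsilon\lambda}.$$
At most one up move occurs by time $\sigma$, so
$$\mathbb E\sum_{t<\sigma}\tfrac\lambda4\,\tilde x(t)(1-y(t))\le1.$$
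In the first case $\tilde x(t)$ is constant, and in the second it is at least $\lambda/2$. Both bounds follow.

(b) At each step, the pair $(0,0)$ is at least as likely as a down move. So the next move is down and precedes that pair with probability at most $1/2$.

After the pair $(0,0)$ we have $y\le\kappa$. Restart time there and put $y^*=\max\{\kappa,1-\kappa/2\}$. Let $\zeta$ be the first time that $x$ moves or $y>y^*$. Before $\zeta$, (3) is at most $-cy+\lambda\tilde x$. Hence, by (a),
$$\mathbb E\sum_{t<\zeta}y(t)\le C(1+\lambda\tilde x\,\mathbb E\zeta)\le C.$$
A step can cross $y^*$ only from $y>1/2$, so it does so with probability at most $2\tilde xy$. It is a down move with probability at most $\lambda(y+\lambda)$. Summing both bounds up to $\zeta$ gives $C(\tilde x+\lambda/\tilde x)$. ∎

**Proposition 6 (In the interior).** *Let $N=\lceil1/\lambda\rceil$ and $x\in[\delta,1-\delta]$. With probability at least $c(\delta)>0$, $x$ does not move for $N$ steps and $y(N)\ge1-\lambda^2$.*

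*Proof.* With probability at least $c(\delta)$, the only tremble in these steps is by agent 2, falls in the first half, and produces $(1,1)$. After $k$ plays of $(1,1)$ and none of $(0,0)$, the former pair is drawn with probability at least $\delta\epsilon$ and the latter with probability at most $\kappa^k$. So, with probability bounded below, $(0,0)$ does not occur again and $(1,1)$ occurs at least $CL$ times. ∎

### 4.5 Proof of Theorem 2

**(a)** We first exclude atoms at $0$ and $1$. Choose $p\in(1/2,\kappa)$. Then choose $\delta<\min\{\epsilon,1/4\}$ and $H$ so that the bound in Proposition 5(b) is at most $p$ for $H\lambda\le x\le\delta$ and small $\lambda$.

A visit to $[0,\delta]$ begins with a down move into $(\kappa\delta,\delta]$ and ends at the next up move. Say that it is at level $k$ after $k$ further down moves. Let $k^*$ be the first level with $x<H\lambda$.

A level $k\le k^*$ is reached with probability at most $p^k$. Once reached, a level $k<k^*$ lasts at most $C/(\lambda\kappa^k)$ steps on average. The levels from $k^*$ onward together last at most $C\lambda^{-2}\le C/(\lambda\kappa^{k^*})$ steps on average. In stationarity, visits begin at rate at most $\lambda$. Therefore
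$$\limsup_{\lambda\to0}\nu_\lambda([0,\kappa^j\delta])\le C\sum_{k\ge j}(p/\kappa)^k,$$
which tends to $0$ as $j\to\infty$. The endpoint $1$ is symmetric.

Now let $\nu$ be a limit point of the law of $(x,y)$. Apply invariance to a continuous function $f(x)$, divide by $\lambda/2$, and pass to the limit:
$$\int\Big[x(1-y)\big(f(\kappa x+\epsilon)-f(x)\big)+(1-x)y\big(f(\kappa x)-f(x)\big)\Big]\,d\nu=0.$$
This is an identity between finite measures, so it extends to indicators of points. Put $U(z)=\int_{\{x=z\}}x(1-y)\,d\nu$ and $D(z)=\int_{\{x=z\}}(1-x)y\,d\nu$. Then
$$U(z)+D(z)=U\big((z-\epsilon)/\kappa\big)+D(z/\kappa).\tag{4}$$

Suppose that $z\in(0,1)$ is an atom of the $x$-marginal. Proposition 6 and invariance, applied to intervals shrinking to $z$, give $\nu\{(z,1)\}>0$. The symmetric statement gives $\nu\{(z,0)\}>0$. Thus $U(z),D(z)>0$, and by (4) both $\kappa z+\epsilon$ and $\kappa z$ are atoms.

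Consider the chain on atoms that makes these two moves with probabilities proportional to $U(z)$ and $D(z)$. By (4), $U+D$ is a finite, everywhere positive invariant measure for it, so every atom is recurrent. In particular, for every $k$, some composition of the two maps takes $\kappa^kz$ back to $z$.

The field $\mathbb Q(\kappa,z)$ has an absolute value $|\cdot|_*$ with $|\kappa|_*>1$. If $\kappa$ is transcendental, embed the field in $\mathbb C$ so that $\kappa$ has large modulus. If $\kappa$ is algebraic, the product formula and $0<\kappa<1$ give such an absolute value on $\mathbb Q(\kappa)$, and it extends to $\mathbb Q(\kappa,z)$.

Both maps strictly increase $|\cdot|_*$ at points where it exceeds $|\epsilon|_*/(|\kappa|_*-1)$. For large $k$, the value $|\kappa^kz|_*$ exceeds both this bound and $|z|_*$. A return to $z$ is then impossible, a contradiction.

**(b)** Let $E=\{\delta\le x\le1-\delta\}$, with $\delta<1/4$. From any state in $E$, with probability at least $c(\delta)$ we have $x(2N)<\delta$ and $y(2N)\ge1-\lambda^2$. To see this, use Proposition 6, followed by a fixed number of down moves while agent 2 plays only $1$.

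From then until agent 2 plays $0$, a down move has probability $(1+o(1))\frac\lambda2(1-x)$ per step. Her playing $0$ has probability $(1+o(1))\frac\lambda2$. So, for fixed $k$ and small $\lambda$, exactly $k$ down moves and then the pair $(0,0)$ occur with probability at least $c2^{-k}$. Here $c$ does not depend on $k$, because $\sum_j\kappa^j<\infty$.

Afterwards, and until it occurs, an up move has probability at most $\lambda\kappa^k$ per step. Since $2\kappa\le1$, the mean time spent below $\delta$ before the next up move is at least
$$c\lambda^{-1}\sum_{k<H}(2\kappa)^{-k}\ge cH/\lambda$$
for every fixed $H$ and small $\lambda$.

Observe the chain every $2N$ steps. Its mean return time to $E$ is at least $cH$, so Kac's formula gives $cH\,\mu_\lambda(E)\le1$. Thus $\mu_\lambda(E)\to0$, and symmetry completes the proof. ∎

### 4.6 The relay game

From now on, constants depend only on $\theta$, and $M$ is large. Define
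$$\ell_0^-=M^{1/2},\qquad\ell_0^+=M^2,\qquad\ell_{k+1}^-=e^{\ell_k^-/3},\qquad\ell_{k+1}^+=e^{4\ell_k^+}.$$
Induction gives $\ell_{k+1}^-\ge100\,\ell_k^+$. Take $\lambda=\lambda_K\doteq\exp(-10\ell_{K-1}^+)$, with $K$ odd. Then $\log^*(1/\lambda)$ differs from $K$ by a bounded amount, and
$$e^{-\ell_k^+}\ge\lambda^{1/10}\quad(k<K),\qquad e^{-\ell_K^-}\le\lambda^{10}.\tag{5}$$
The symbol $o(1)$ refers to $K\to\infty$ with $M$ fixed. All statements concern the rounded process, over a horizon shorter than $\lambda^{-3}$.

In *stage $k$*, the *holder* is the agent who owns $a_k$, and the *receiver* is the other of agents 1 and 2. The *stage-$k$ state with reserve $\xi$* gives the holder weight $1-\xi$ on $a_k$ and $\xi$ on $o$. The other two agents are pure at $o$.

This state does not change without trembles, or when only the holder trembles. Suppose that one other agent trembles while the holder draws $a_k$. By the payment rules, the state changes in only two cases.

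- The receiver picks $a_{k-1}$, or picks some $g_j$ when $k\equiv0$. The reserve is multiplied by a factor in $[\theta,q]$.
- The receiver picks $a_{k+1}$ and is paid. We say that an *attempt* begins.

**Proposition 7 (One exchange).** *There is $\xi_0>0$ with the following property. Suppose an attempt begins with $\lambda^{1/10}\le\xi\le\xi_0$, and no tremble occurs in the next $\lambda^{-1/4}$ steps. Except with probability $O(\xi^{1/2})$, these steps end either in the same stage-$k$ state, or in a stage-$(k+1)$ state whose reserve $\xi'$ satisfies*
$$\xi^{-1/3}\le\log(1/\xi')\le\xi^{-3}.$$
*The second outcome has probability at least $c$.*

*Proof.* The receiver has support $\{o,a_{k+1}\}$ and is paid exactly when the holder plays $a_k$. The holder is paid exactly when she plays $o$ against $a_{k+1}$.

Let $m=\lceil\xi^{-1/2}\rceil$. Except with probability $2m\xi$, the holder draws $a_k$ for $2m$ steps. By Proposition 2, except with probability $Ce^{-cm}$, the receiver plays a single action in the last $m$ of these steps. With probability at least $c$, it is $a_{k+1}$. Her other action then has weight at most $q^m$.

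Suppose that the repeated action is $o$. While the receiver continues to play it, the holder is unpaid, and the receiver is paid with probability $1-\xi$ per step. So the receiver plays $a_{k+1}$ again with probability $O(q^m)$. She either does so or settles at $o$ within mean time $O(L)$.

Suppose that the repeated action is $a_{k+1}$. The probability that the receiver is ever paid for $o$ again is at most $\sum_{j\ge0}q^{m+j}$, and we stop if this happens. The holder's first payment has probability at least $\xi/2$ per step, and later ones have probability at least $\theta/2$. So she settles at $o$ in mean time $O(\xi^{-1}+L)$, and plays $a_k$ only $O(\xi^{-1})$ times on average.

By Markov's inequality, except with probability $O(\xi)$, the settling in either case takes at most $\lambda^{-1/4}$ steps, and in the second case $a_k$ is played at most $\xi^{-2}$ times. The receiver's remaining weight on $o$ then lies in $[\theta^{1+\xi^{-2}},q^m]$. For small $\xi_0$, this gives the claim. ∎

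**Proposition 8 (The relay).** *Starting from $s_0$, the process reaches $s_K$ within $\sqrt M\lambda^{-2}$ steps with probability $1-O(M^{-1/2})-o(1)$.*

*Proof.* At $s_0$, the profiles $(a_0,g_j,o)$ have total probability at least $c\lambda^2$. Every other profile that changes the state requires agent 2 to tremble to $a_1$, $a_3$ or $r$, and another agent to tremble too. These profiles have total probability $O(\lambda^2/M)$. So the first change takes mean time $O(\lambda^{-2})$. With probability $1-O(1/M)$, it produces a stage-0 state with reserve at most $q$.

Write $\ell=\log(1/\xi)$. Until agent 2 trembles to $a_1$ or $a_3$, a single tremble can only reduce the reserve, and it does so with probability at least $c$. Hence $\ell$ reaches $\ell_0^-$ first, with probability $1-O(M^{-1/2})-o(1)$. We regard stage 0 as beginning at that moment.

Suppose that stage $k<K$ begins with $\ell\in[\ell_k^-,\ell_k^+/2]$. Declare a failure if one of the following occurs before stage $k+1$.

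1. The value $\ell$ exceeds $\ell_k^+$.
2. The holder draws $o$ when another agent trembles, or an attempt has the exceptional outcome of Proposition 7.
3. Two trembles occur at most $\lambda^{-1/4}$ steps apart.

By (5), Proposition 7 applies until a failure. Each tremble therefore ends the stage with probability at least $c/M$. So the stage contains $O(M)$ trembles on average, up to a failure.

Each tremble raises $\ell$ by at most $\log(1/\theta)$ within the stage. The three kinds of failure thus have probabilities
$$O(M/\ell_k^+),\qquad O(Me^{-\ell_k^-/2}),\qquad O(M\lambda^{3/4}).$$
Their sum over $k<K$ is $O(1/M)+o(1)$. Without a failure, stage $k+1$ begins with
$$\ell\in[e^{\ell_k^-/3},e^{3\ell_k^+}]\subset[\ell_{k+1}^-,\ell_{k+1}^+/2].$$
Up to a failure, all these stages together take mean time $O(KM/\lambda)=o(\lambda^{-2})$.

At stage $K$, the reserve is at most $\lambda^{10}$ by (5). Round to the pure state $(o,a_K,o)$ and apply Proposition 3. The only exit of $\hat P$ from this state leads to $(a_{K+1},a_K,o)$, and it has probability at least $c$. From the latter state there are three kinds of exit:

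- agent 1 returns to $o$;
- agent 2 moves, with probability $O(1/M)$;
- agent 3 moves the state to $s_K$, with probability at least $c$.

So, with probability $1-O(1/M)-o(1)$, the process reaches $s_K$ within a further $\lambda^{-3/2}$ steps. ∎

**Proposition 9 (Reset).** *Fix $A\ge1$ and put $T=AM\lambda^{-2}$.*

*(a) From any state, the hitting time of $s_0$, truncated at $T$, has mean at most $CM\lambda^{-2}$.*

*(b) From $s_K$, the following holds up to time $T$ with probability $1-o(1)$. Apart from $L^2$ steps after each double tremble, the process stays at $s_K$ until a simultaneous tremble of agents 2 and 3 to $r$ takes it to a state $(\alpha_1,r,r)$. It then reaches $s_0$ within $\lambda^{-3/2}$ steps.*

*Proof.* For $\alpha_1\ne o$, the only exits of $\hat P$ from the first three states below are those shown:
$$(\alpha_1,r,r)\longrightarrow(o,r,r)\rightleftarrows(o,o,r)\longrightarrow s_0.$$
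By Proposition 3, each of these states leads to $s_0$ within $\lambda^{-3/2}$ steps with probability $1-o(1)$.

(a) At every step, agents 2 and 3 both tremble to $r$ with probability $\lambda^2/(4M+16)$. With probability at least $c$, they then keep playing $r$ for $2/\lambda$ steps, during which agent 1 trembles to $o$ and settles there. So every block of $M\lambda^{-2}$ steps reaches $s_0$ with probability at least $c$.

(b) A single tremble does not change $s_K$. With probability $1-o(1)$ there is no triple tremble, and no tremble follows a double one within $L^2$ steps.

A double tremble can change the state in two ways. In the first, agent 3 trembles to $o$ and one other agent is paid for a new action. That action is unpaid against the rest of $s_K$, so Proposition 2(b) returns the process to $s_K$.

In the second, agents 2 and 3 both tremble to $r$. They are subsequently paid together or not at all. Proposition 2(b) takes the process to $s_K$ or to $(\alpha_1,r,r)$. ∎

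### 4.7 Proof of Theorem 3

Start the process from $\mu_\lambda$ and run it for $T=AM\lambda^{-2}$ steps. By Proposition 9(a), the expected fraction of time before it reaches $s_0$ is at most $C/A$.

It then performs rounds. In each round it passes from $s_0$ to $s_K$ as in Proposition 8, stays there, and returns to $s_0$ as in Proposition 9(b). Each completed round contains a simultaneous tremble of agents 2 and 3 to $r$. So at most $1+A$ rounds begin on average, up to the first one that does not follow this description.

A round fails to follow the description with probability $O(M^{-1/2})+o(1)$. Otherwise its two passages take at most $2\sqrt M\lambda^{-2}$ steps. The interruptions after double trembles take mean total time $o(T)$. Stationarity and Proposition 1 now give
$$1-\mu_\lambda\big(\mathcal N_\lambda(s_K)\big)\le\frac CA+\frac{C(1+A)}{\sqrt M}+o(1).$$
Choose $A$, and then $M$, so that the first two terms add up to less than $\delta/2$. ∎

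## 5 Conclusions & Future Work

Perturbed learning automata still concentrate on pure profiles when two agents are allowed zero utilities. With three such agents, the limiting strategies can be atomless. The selected equilibrium can also keep changing as $\lambda\to0$, although the game is fixed and the trembles are uniform.

Two questions are not settled here. Theorem 1 does not prove convergence when $\hat P$ has several recurrent classes, where the answer depends on multiple trembles. Theorem 2(a) describes every limit point, but does not show that there is only one.
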